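# Sharp dimension thresholds for selective inference via maximum likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood methods for selective inference treat the maximizer of a conditional likelihood as a Gaussian variable. We determine when this is justified uniformly over parameters and convex selection events, however rare. If randomized queries use a fraction $f$ of the information about $d$ parameters, every Wald statistic is within $Cf^{3/2}\sqrt d$ of a standard Gaussian, and Wilks' theorem holds when $f^2\sqrt d\to0$. Both results follow from theorems that hold for every log-concave exponential family. For $N$ independent observations from such a family, Wald intervals are valid for $d=o(N)$, and Wilks' theorem is valid, up to logarithms, for $d=o(N^2)$. The classical ranges are $d=o(N^{1/2})$ and $d=o(N^{2/3})$. All our exponents are sharp. With a fixed amount of randomization, the coverage of selective Wald intervals can tend to zero.

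## 1 Introduction

When a model is chosen by looking at the data, valid inference can be recovered by conditioning on the outcome of selection (Fithian et al., 2014; Lee et al., 2016; Tian and Taylor, 2018). Panigrahi and Taylor (2023) proposed to use the conditional likelihood like an ordinary one: maximize it, invert the observed Fisher information, and report Wald intervals. They prove consistency in fixed dimension and support the Gaussian approximation by simulation. They leave open whether coverage can be guaranteed uniformly, and whether the method extends beyond Gaussian data.

Classical likelihood theory does not settle either question. Its regularity conditions would have to be checked for every selection event and every parameter, while the number of selected variables grows. We show that log-concavity replaces all such conditions, and we find the largest dimension that the method tolerates.

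**An informal overview of the results.** Conditioning a Gaussian model on a convex event, with or without Gaussian randomization, produces an exponential family whose densities are log-concave. The same is true of any other log-concave model. Let $\widehat\theta$ be the maximum likelihood estimate (MLE) of the natural parameter $\theta\in\mathbb R^d$, let $I(\cdot)$ be the Fisher information, and let $\ell$ be the log-likelihood. We study

$$
Z_v=\frac{v^\top(\widehat\theta-\theta)}{\sqrt{v^\top I(\widehat\theta)^{-1}v}},
\qquad
\mathrm{LR}=2\{\ell(\widehat\theta)-\ell(\theta)\}.
$$

For $N$ independent observations from any log-concave exponential family, we prove

$$
\sup_x\big|\mathbb P_\theta(Z_v\le x)-\Phi(x)\big|\le C\sqrt{d/N}.
$$

The constant is absolute. It does not depend on the family, the selection event, $\theta$ or $v$.

Joint inference goes much further. If $d\log^6(ed)=o(N^2)$, then $\mathrm{LR}$ is approximately $\chi^2_d$, and the observed information is consistent in operator norm. This range allows far more parameters than observations.

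**Comparison with classical theory.** The benchmark for exponential families of growing dimension is Portnoy (1988). He works under moment conditions, and shows by example that his condition for Wald statistics cannot be relaxed in general. Table 1 shows what log-concavity changes.

| Setting | Wald intervals | Likelihood ratio |
|---|---|---|
| Moment conditions (Portnoy, 1988) | $d=o(N^{1/2})$ | $d=o(N^{2/3})$ |
| Any log-concave family (Corollary 4.1) | $d=o(N)$ | $d\log^6(ed)=o(N^2)$ |
| Randomized convex queries (Corollary 3.1) | $d=o(f^{-3})$ | $d=o(f^{-4})$ |

*Table 1: Ranges of validity. The exponents in the last two rows are sharp.*

**Other related work.** The obstruction at our thresholds is the accumulation of small biases, as in Neyman and Scott (1948). For models built from independent strata it is well understood (Sartori, 2003). Our theorems show that dependence within a log-concave family never worsens the exponents. Thresholds for particular models appear in Huber (1973), Sur and Candès (2019) and He et al. (2021).

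Self-concordance of log-concave exponential families was used by Bubeck and Eldan (2019), and Ostrovskii and Bach (2021) derive risk bounds from self-concordance. On its own it bounds the remainder in $Z_v$ by $d/\sqrt N$, which is Portnoy's range. We improve on this with the thin-shell theorem of Klartag and Lehec (2025) and the Poincaré inequality of Klartag (2023).

Within selective inference, Meir and Drton (2017) and Liu (2023) compute the exact selective MLE and study its intervals numerically. Panigrahi et al. (2024) report undercoverage for the approximate MLE, and obtain an exact scalar pivot by conditioning on more. For non-Gaussian data, Perry et al. (2026) give guarantees in fixed dimension by thinning the score. Our positive results concern the exact MLE. Remark 1 addresses the barrier approximation.

Section 2 locates the thresholds in a file drawer problem. Section 3 states the two main theorems and applies them to randomized queries. Section 4 treats multiple batches and non-Gaussian data, and Section 5 concludes. All proofs are in the Appendix.

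## 2 Growing Dimension: A First Example

Throughout, $C$ and $c$ denote positive absolute constants, and $\mathrm{Id}$ is the identity matrix. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Many file drawers

Let $Y_j\sim N(\theta_j,1)$ and $W_j\sim N(0,\eta^2)$ be independent, for $j=1,\dots,d$. We condition on $Y_j+W_j>\tau$ for every $j$. Put $f=1/(1+\eta^2)$, the fraction of the information in $Y_j$ that is available to selection. Each coordinate then follows an exponential family with log-partition function

$$
\theta_j^2/2+\log\Phi\big(\sqrt f(\theta_j-\tau)\big). \tag{1}
$$

Take $\theta_1=\dots=\theta_d=\tau$ and $v=(1,\dots,1)^\top$, so that $Z_v$ is the Wald statistic for the average selected effect.

This problem arises from the randomized LASSO with $p$ orthonormal predictors, penalty $\tau$, and all coefficients equal to $\tau$. The likelihood factorizes, and the number $d$ of variables selected with a positive sign is $\mathrm{Binomial}(p,1/2)$. The behavior below therefore occurs for typical outcomes of selection.

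### 2.2 Where the approximations break

Let $c_3=\sqrt{2/\pi}\,(4/\pi-1)$ and $c_4=8(\pi-3)/\pi^2$ be the third and fourth cumulants of the half-normal law. A limit with infinite mean stands for divergence in probability.

**Proposition 2.1.** *In this example the following hold.*

1. *If $f\in(0,1)$ is fixed and $d\to\infty$, then $Z_v\to-\infty$ in probability. The coverage of the Wald interval tends to zero.*
2. *If $f\to0$ and $f^{3/2}\sqrt d\to a\in(0,\infty]$, then $Z_v\Rightarrow N(-c_3a/2,\,1)$.*
3. *If $f\to0$ and $f^2\sqrt d\to a\in(0,\infty]$, then $(\mathrm{LR}-d)/\sqrt{2d}\Rightarrow N(-c_4a/(4\sqrt2),\,1)$.*

**Remark 1.** The approximate MLE of Panigrahi and Taylor (2023) also fails for fixed $f$. With their barrier, it equals $y-1/\{o^*(1+o^*)\}$, where $o^*$ minimizes $(o-y+\tau)^2/(2\eta^2)+\log(1+1/o)$. Its correction decays polynomially as $y\to\infty$.

Integration by parts shows that $y-\frac{d}{dy}\log\Phi((y-\tau)/\eta)$ is conditionally unbiased, and by completeness no other function of $y$ is. That correction decays at a Gaussian rate. The bias of the approximate MLE is therefore a nonzero analytic function of $\theta_j$. Its estimated variance lies in $[1,1+\eta^{-2}]$. So coverage for the average effect tends to zero whenever the common value of the $\theta_j$ lies outside a discrete set.

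We show next that no design and no convex selection event breaks the approximations earlier than this example does.

## 3 Uniform Guarantees Post Convex Queries

### 3.1 Framework

Let $T=T_0+T_1+\dots+T_N\in\mathbb R^d$ be a sum of independent vectors, with nonsingular covariance. The term $T_0$ is Gaussian, possibly zero. The other terms are log-concave, possibly supported on affine subspaces. Define

$$
d\mathbb P_\theta=\exp\{\theta^\top T-\Lambda(\theta)\}\,d\mathbb P_0,
\qquad \theta\in\Theta=\{\Lambda<\infty\}.
$$

Under every $\mathbb P_\theta$, the terms remain independent and log-concave, and $T_0$ remains Gaussian. Log-concave densities have exponential tails, so $\Theta$ is open. Hence $\nabla\Lambda$ maps $\Theta$ diffeomorphically onto the interior of the support of $T$ (Barndorff-Nielsen, 1978), and $\widehat\theta=(\nabla\Lambda)^{-1}(T)$ exists almost surely.

Write $I_i(\theta)=\operatorname{Cov}_\theta(T_i)$, so that $I(\theta)=\sum_{i\ge0}I_i(\theta)$. Let $0<h\le f\le1$ satisfy, for all $\theta\in\Theta$,

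$$
I_i(\theta)\preceq h\,I(\theta)\quad(1\le i\le N),
\qquad
\sum_{i=1}^N I_i(\theta)\preceq f\,I(\theta). \tag{2}
$$

Thus $h$ bounds the share of information in each non-Gaussian term, and $f$ bounds their total share. We make no other assumption.

### 3.2 Wald intervals

**Theorem 1.** *Under (2), for all $\theta\in\Theta$ and $v\neq0$,*

$$
\sup_x\big|\mathbb P_\theta(Z_v\le x)-\Phi(x)\big|\le Cf\sqrt{hd}.
$$

The role of convex geometry is visible in the i.i.d. case. For an isotropic observation $X$, the leading term in the bias of the MLE is $-\mathbb E[|X|^2X]/(2N)$. We need $|\mathbb E[|X|^2X]|\le C\sqrt d$. Eldan and Klartag (2011) showed that a universal bound of this form implies a positive answer to Bourgain's slicing problem.

### 3.3 Joint inference

A random vector $Y$ has Poincaré constant at most $K$ if $\operatorname{Var}u(Y)\le K\,\mathbb E|\nabla u(Y)|^2$ for all smooth $u$. Let $\psi\ge1$ be the smallest number such that, under every $\mathbb P_\theta$, this constant is at most $\psi^2$ for $I(\theta)^{-1/2}T$, and at most $\psi^2h$ for each $I(\theta)^{-1/2}T_i$ with $i\ge1$. By Klartag (2023), we always have

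$$
\psi^2\le C\log(ed).
$$

Let $S=I(\theta)^{-1/2}(T-\mathbb E_\theta T)$ be the standardized score.

**Theorem 2.** *Consider any sequence of families and parameters satisfying (2), with $\psi^6fh\sqrt d\to0$. Then:*

1. $\sup_x|\mathbb P_\theta(\mathrm{LR}\le x)-\mathbb P(\chi_d^2\le x)|\to0$.
2. $\|I(\theta)^{-1/2}I(\widehat\theta)I(\theta)^{-1/2}-\mathrm{Id}\|\to0$ *in probability.*
3. $|I(\theta)^{1/2}(\widehat\theta-\theta)-S|^2=o_P(\sqrt d)$.
4. *Let $v_1,\dots,v_m$ satisfy $v_j^\top I(\theta)^{-1}v_j=1$, and suppose that the matrix $(v_j^\top I(\theta)^{-1}v_k)_{j,k}$ has operator norm $O(m/\sqrt d)$. The expected proportion of their level $1-q$ Wald intervals that fail to cover tends to $q$.*

Part 4 concerns the false coverage rate, the usual criterion in simulations. Between the two thresholds, this rate can be nominal over all coordinates while the interval for a particular contrast almost never covers.

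### 3.4 The soft-truncated likelihood

Panigrahi and Taylor (2023, Theorem 1) derive the conditional likelihood for randomized queries with affine optimality conditions, including the LASSO, marginal screening and SLOPE. It is the likelihood of $T$ in the model

$$
T\sim N(\Sigma\theta,\Sigma),\qquad
O\mid T\sim N(AT+b,\bar\Sigma),\qquad
\text{conditioned on } O\in\mathrm R_0. \tag{3}
$$

Here $T$ is the refitted least squares statistic, $O$ collects the optimization variables, and $\mathrm R_0$ is convex. The parameter $\theta$ is an invertible affine function of the target, so Wald and likelihood ratio inference for the two are equivalent. Multiple queries have the same form, with their optimization variables stacked in $O$. Put

$$
f=\frac{\alpha}{1+\alpha},\qquad
\alpha=\lambda_{\max}(\Sigma A^\top\bar\Sigma^{-1}A).
$$

For example, take the LASSO with a design of full column rank, no ridge term, and randomization covariance $\eta^2\sigma^2X^\top X$. Then $f=1/(1+\eta^2)$, the fraction of the sample that the corresponding data split would use for selection.

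**Corollary 3.1.** *In model (3), for every convex $\mathrm R_0$ with nonempty interior, every $\theta$ and every $v\ne0$,*

$$
\sup_x\big|\mathbb P_\theta(Z_v\le x\mid O\in\mathrm R_0)-\Phi(x)\big|\le Cf^{3/2}\sqrt d.
$$

*The conclusions of Theorem 2 hold conditionally whenever $f^2\sqrt d\to0$.*

The probability of selection does not enter either statement. By Proposition 2.1, both thresholds are sharp, with no logarithmic gap.

## 4 Uniform Guarantees Beyond Gaussian Data

Suppose that a study produces a statistic with density proportional to $e^{\theta^\top x}m(x)$, and is reported with probability $\pi(x)$. Assume that $m$ and $\pi$ are log-concave. For instance, $\pi$ may be the indicator of a convex set, or the probability that $x+W$ falls in such a set for log-concave noise $W$. Reported studies then follow a log-concave exponential family. With $N$ of them, (2) holds with $f=1$ and $h=1/N$.

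**Corollary 4.1.** *For $N$ i.i.d. observations from any full natural exponential family of log-concave densities on $\mathbb R^d$,*

$$
\sup_{\theta,v,x}\big|\mathbb P_\theta(Z_v\le x)-\Phi(x)\big|\le C\sqrt{d/N}.
$$

*The conclusions of Theorem 2 hold whenever $d\log^6(ed)=o(N^2)$.*

No randomization or held-out data is needed here. Both exponents are again sharp.

**Proposition 4.1.** *Let each observation have $d$ independent exponential coordinates with unknown rates, all equal to one. Let $v=(1,\dots,1)^\top$, $a\in(0,\infty]$ and $N\to\infty$.*

1. *If $\sqrt{d/N}\to a$, then $Z_v\Rightarrow N(-a,1)$.*
2. *If $\sqrt d/N\to a$, then $(\mathrm{LR}-d)/\sqrt{2d}\Rightarrow N(a/(6\sqrt2),1)$.*

**Example 4.1 (A different query in each batch).** Divide a fraction $f<1$ of a Gaussian sample with known covariance into $N$ equal batches, and hold out the rest. Condition the sufficient statistic of each batch on its own convex event. Such conditioning can only reduce a Gaussian covariance, so (2) holds with $h=\min\{f,\,f/(N(1-f))\}$. Theorem 1 bounds the error by $C\sqrt{d/(N(1-f))}$. Selection may thus use a fixed fraction of the data, provided that it is spread over many batches.

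**Example 4.2 (Gaussian graphical models).** Observe $n\ge p+1$ centered Gaussian vectors in $\mathbb R^p$, whose precision matrix has $d$ free entries prescribed by a graph. The scatter matrix is distributed as a sum of $N=\lfloor n/(p+1)\rfloor$ i.i.d. Wishart matrices. Each has at least $p+1$ degrees of freedom, and is therefore log-concave. So is its projection on the free entries. For every graph and every precision matrix, the Wald error is at most $C\sqrt{dp/n}$, and Wilks' theorem holds if $p\sqrt d\log^3(ed)=o(n)$.

## 5 Discussion

Selective maximum likelihood has uniform guarantees, for Gaussian and other log-concave data, and the dimension thresholds are already attained by independent coordinates. The guarantees require each selected batch to carry a small share of the information. A single query with fixed randomization does not meet this requirement. Its intervals can fail even when the likelihood is computed exactly.

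Two questions remain. The logarithm in Corollary 4.1 enters only through $\psi$, and would disappear under the dimension-free Poincaré inequality proposed by Kannan, Lovász and Simonovits. We also do not know how far bias correction can extend validity for all contrasts beyond $d=o(N)$.

## Appendix: Proofs

### A.1 Tools

Log-concavity is preserved by independent sums, linear maps and exponential tilts. We use the following published results. In the first three, $Y\in\mathbb R^m$ is centered and log-concave with covariance $\Xi$.

**(T1) Moments** (Borell, 1974). For a seminorm $q$ and $k\ge2$, $(\mathbb Eq(Y)^k)^{1/k}\le Ck(\mathbb Eq(Y)^2)^{1/2}$.

**(T2) Thin shell** (Klartag and Lehec, 2025). If $\Xi=\mathrm{Id}$, then $\operatorname{Var}|Y|^2\le Cm$. For general $\Xi$ this gives

$$
\operatorname{Var}|Y|^2\le C\|\Xi\|\operatorname{tr}\Xi. \tag{4}
$$

To see this, write $Y=\Xi^{1/2}Y'$ with $Y'$ isotropic on the range of $\Xi$. Let $P_s$ project on the eigenspaces with eigenvalues above $s$. Then $|Y|^2=\int_0^{\|\Xi\|}|P_sY'|^2ds$ has standard deviation at most $C\int_0^{\|\Xi\|}\sqrt{\operatorname{rank}P_s}\,ds$. Cauchy–Schwarz gives (4).

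**(T3) Poincaré inequalities.** The Poincaré constant of $Y$ is at most $C\log(em)\|\Xi\|$ (Klartag, 2023). If a density is the product of a Gaussian density with covariance $\Sigma$ and a log-concave function, then $\operatorname{Var}u\le\mathbb E[\nabla u^\top\Sigma\nabla u]$ (Brascamp and Lieb, 1976).

**(T4) Nonlinear Berry–Esseen bound** (Chen and Shao, 2007, Theorem 2.1). Let $X_i$ be independent, and let $\xi_i$ be centered functions of $X_i$ with $\sum\mathbb E\xi_i^2=1$. Put $L=\sum\xi_i$. Let $D$ be a function of all the $X_j$, and $D_i$ a function of $(X_j)_{j\ne i}$. Then

$$
\sup_x|\mathbb P(L+D\le x)-\Phi(x)|
\le C\sum_i\mathbb E|\xi_i|^3+\mathbb E|LD|+\sum_i\mathbb E|\xi_i(D-D_i)|.
$$

**(T5) Self-concordance** (Nesterov and Nemirovskii, 1994, Chapter 2). Let $\Lambda$ be smooth, closed and convex, with open domain and positive definite Hessian. Suppose that $|\nabla^3\Lambda[a,a,a]|\le2K(\nabla^2\Lambda[a,a])^{3/2}$. Then its conjugate $\Psi$ has the same properties. If $\varrho=K(\nabla^2\Psi(x)[w,w])^{1/2}<1$, then $x+w$ lies in the domain of $\Psi$, and

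$$
(1-\varrho)^2\nabla^2\Psi(x)\preceq\nabla^2\Psi(x+w)\preceq(1-\varrho)^{-2}\nabla^2\Psi(x).
$$

### A.2 Two lemmas

Set

$$
\varepsilon=f\sqrt h,\qquad\delta=fh.
$$

Since $h\le f\le1$, we have $\varepsilon^2\le\delta\le\varepsilon^{4/3}\le\varepsilon$. Write $\Lambda_k=\nabla^k\Lambda(\theta)$. A matrix argument fills two slots of a tensor.

**Lemma A.1.** *Fix any $\theta$, and choose coordinates in which $I(\theta)=\mathrm{Id}$. For unit vectors $a,b,c$ and symmetric matrices $U,V$:*

1. $|\Lambda_3[a,b,c]|\le C\varepsilon$.
2. $|\Lambda_3[a,U]|\le C\varepsilon\sqrt d\,\|U\|$ *if $U\succeq0$.*
3. $|\Lambda_3[a,U]|\le2\psi\varepsilon\|U\|_F$.
4. $|\Lambda_4[U,V]|\le6\psi^2\delta\|U\|_F\|V\|_F$.

*Proof.* Let $X_i=T_i-\mathbb E_\theta T_i$, and put

$$
|a|_i^2=a^\top I_ia,\qquad t_i=\operatorname{tr}I_i.
$$

Cumulants add, and $T_0$ contributes nothing, so sums in this proof run over $i\ge1$. By (2), $|a|_i^2\le h$, $\sum|a|_i^2\le f$ and $\sum t_i\le fd$.

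By Hölder's inequality and (T1), $|\Lambda_3[a,b,c]|\le C\sum|a|_i|b|_i|c|_i\le C\varepsilon$. Next,

$$
|\Lambda_3[a,U]|\le\sqrt f\,\Big(\sum_i\operatorname{Var}(X_i^\top UX_i)\Big)^{1/2}.
$$

For $U\succeq0$, each variance is at most $C\|U\|^2ht_i$, by (4) applied to $U^{1/2}X_i$. This proves part 2. For symmetric $U$, the Poincaré inequality bounds each variance by $4\psi^2h\operatorname{tr}(UI_iU)$. These traces sum to at most $f\|U\|_F^2$, which proves part 3. Finally,

$$
\Lambda_4[U,V]=\sum_i\big\{\operatorname{Cov}(X_i^\top UX_i,X_i^\top VX_i)-2\operatorname{tr}(UI_iVI_i)\big\}.
$$

The $i$th term is at most $(4\psi^2+2)h\{\operatorname{tr}(UI_iU)\operatorname{tr}(VI_iV)\}^{1/2}$ in absolute value. Cauchy–Schwarz proves part 4. ∎

The function $\Lambda$ is closed by Fatou's lemma. So part 1 shows that (T5) applies with $K=C\varepsilon$.

From now on, take the true law as the reference law and make an affine change of coordinates. The true parameter is then $0$, and $T=S=\sum_{i\ge0}X_i$ is centered with identity covariance. With $\Psi$ the conjugate of $\Lambda$,

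$$
\widehat\theta=\nabla\Psi(S),\qquad
I(\widehat\theta)^{-1}=\nabla^2\Psi(S),\qquad
\mathrm{LR}=2\Psi(S).
$$

At the origin, $\Lambda$ and $\Psi$ have value zero, gradient zero and Hessian $\mathrm{Id}$. The symbols $I_i$, $|\cdot|_i$ and $t_i$ refer to the true parameter. We write $\Delta$ for the Laplacian and $\|\cdot\|_2$ for the $L^2$ norm, using the Frobenius norm for random matrices.

**Lemma A.2.** *If $u\in C^2(\mathbb R^d)$ has bounded Hessian, then for $t\in[0,1]$,*

$$
|\mathbb Eu(tS)-u(0)|\le\sup_{s\in[0,1]}\Big\{|\mathbb E\Delta u(sS)|+\psi\sqrt{\delta d}\,\|\nabla^2u(sS)\|_2\Big\}.
$$

*Proof.* We use the Stein kernels of Courtade et al. (2019). For $i\ge1$ and a $C^1$ Lipschitz vector field $V$, the Poincaré inequality gives

$$
|\mathbb E\langle X_i,V(X_i)\rangle|\le\psi\sqrt{ht_i}\,\|\nabla V(X_i)\|_2.
$$

By the Riesz representation theorem, there is a matrix $\Gamma_i=\Gamma_i(X_i)$ such that, for all such $V$,

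$$
\mathbb E\langle X_i,V(X_i)\rangle=\mathbb E\langle\Gamma_i,\nabla V(X_i)\rangle,
\qquad \|\Gamma_i\|_2^2\le\psi^2ht_i.
$$

Linear fields show that $\mathbb E\Gamma_i=I_i$. For the Gaussian term, the identity holds with $\Gamma_0=I_0$. By independence, $\Gamma=\sum_{i\ge0}\Gamma_i$ satisfies $\|\Gamma-\mathrm{Id}\|_2^2\le\psi^2\delta d$.

Applying the identity to each $X_i$, conditionally on the others, gives

$$
\frac d{ds}\mathbb Eu(sS)=s\,\mathbb E\Delta u(sS)+s\,\mathbb E\langle\Gamma-\mathrm{Id},\nabla^2u(sS)\rangle.
$$

Apply Cauchy–Schwarz and integrate over $[0,t]$. ∎

### A.3 Proof of Theorem 1

We may assume that $|v|=1$, and that $\varepsilon\sqrt d$ is below a small absolute constant, since otherwise the bound is trivial.

**Step 1: localization.** By (T5), there is a radius $\rho=c/\varepsilon$ such that $\frac12\mathrm{Id}\preceq\nabla^2\Psi\preceq2\,\mathrm{Id}$ on the ball $|x|\le2\rho$. On this ball, define

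$$
g(x)=v^\top(\nabla\Psi(x)-x),\qquad
\sigma(x)=(v^\top\nabla^2\Psi(x)v)^{-1/2}.
$$

With $P=\nabla^2\Psi(x)$, we have $\nabla^3\Psi[a,b,c]=-\Lambda_3[Pa,Pb,Pc]$. Lemma A.1, applied at $\theta=\nabla\Psi(x)$, gives

$$
\|\nabla^2g\|\le C\varepsilon,\quad
|\Delta g|\le C\varepsilon\sqrt d,\quad
\|\nabla^2g\|_F\le C\psi\varepsilon,\quad
|\nabla\sigma|\le C\varepsilon. \tag{5}
$$

Extend $\sigma$ to $\mathbb R^d$ by composing it with projection on the ball. It remains bounded and $C\varepsilon$-Lipschitz, with $\sigma(0)=1$.

Let $R(x)=\chi(|x|/\rho)g(x)$, where $\chi$ is a fixed smooth function equal to one on $[0,1]$ and zero on $[2,\infty)$. Since $g(0)=0$ and $\nabla g(0)=0$, we have $\|\nabla^2R\|\le C\varepsilon$ and $|\nabla R(x)|\le C\varepsilon|x|$ everywhere.

As $\rho^2\ge2d$, (T2) and Chebyshev's inequality give

$$
\mathbb P(|S|\ge\rho)\le C\varepsilon^4d\le C\min\{1/d,\ \varepsilon\sqrt d\}. \tag{6}
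$$

**Step 2: size of the remainder.** Use (5) when $|S|<\rho$. Otherwise use $|\Delta R|\le C\varepsilon d$, $\|\nabla^2R\|_F\le C\varepsilon\sqrt d$ and (6). For all $s\in[0,1]$, this gives

$$
\mathbb E|\Delta R(sS)|\le C\varepsilon\sqrt d,\qquad
\|\nabla^2R(sS)\|_2\le C\psi\varepsilon.
$$

Lemma A.2 yields $|\mathbb ER(S)|\le C\varepsilon\sqrt d\,(1+\psi^2\sqrt\delta)$. The last factor is bounded, because $\delta\le\varepsilon^{4/3}\le d^{-2/3}$ and $\psi^2\le C\log(ed)$.

Apply the Poincaré inequality to $R(x)-x^\top\mathbb E\nabla R(S)$, and then to each partial derivative of $R$. We obtain

$$
\sqrt{\operatorname{Var}R(S)}
\le|\mathbb E\nabla R(S)|+\psi^2\|\nabla^2R(S)\|_2
\le C\varepsilon(\sqrt d+\psi^3).
$$

Therefore

$$
\|R(S)\|_2\le C\varepsilon\sqrt d. \tag{7}
$$

**Step 3: Gaussian approximation.** Split $X_0$ into $\lceil\varepsilon^{-2}\rceil$ i.i.d. Gaussian terms. In this step, $i$ runs over these and the non-Gaussian terms. Then

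$$
\sum_iI_i=\mathrm{Id},\qquad
\sum_i|v|_i^3\le2\varepsilon,\qquad
\sum_i|v|_it_i\le2\varepsilon d,\qquad
\sum_i|v|_i\sqrt{t_i}\le\sqrt d. \tag{8}
$$

Put $\xi_i=v^\top X_i$, $L=v^\top S$ and $S^i=S-X_i$. Let $\bar R$ be $R$ clipped to $[-1,1]$, and set

$$
D=\bar R(S)\sigma(S)+v^\top S\,(\sigma(S)-1).
$$

Define $D_i$ by the same formula with $S^i$ in place of $S$. By (6) and (7), $Z_v=L+D$ outside an event of probability $C\varepsilon\sqrt d$.

By (T1), (7) and (8), we have $\sum\mathbb E|\xi_i|^3\le C\varepsilon$ and $\mathbb E|LD|\le\|D\|_2\le C\varepsilon\sqrt d$. For the last term in (T4), Taylor's theorem gives

$$
|D-D_i|\le C|\nabla R(S^i)^\top X_i|
+C\varepsilon\big\{|X_i|^2+|X_i|(1+|v^\top S^i|)+|\xi_i||S|\big\}.
$$

Multiply by $|\xi_i|$, take expectations and sum. By (T1) and (8), the terms in braces contribute at most $C(\varepsilon^2d+\varepsilon\sqrt d)$.

For the first term, independence and the Hessian bound for $R$ give

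$$
\mathbb E|\xi_i\,\nabla R(S^i)^\top X_i|
\le|v|_i\,\mathbb E|\nabla R(S^i)|_i
\le|v|_i\big\{\mathbb E|\nabla R(S)|_i+C\varepsilon t_i\big\}.
$$

Since $\sum_i|v|_i|w|_i\le|w|$ for every $w$, the sum is at most $\mathbb E|\nabla R(S)|+C\varepsilon^2d\le C\varepsilon\sqrt d$. The theorem now follows from (T4). ∎

### A.4 Proof of Theorem 2

Put $\gamma=\psi^6\delta\sqrt d\to0$, and assume $\gamma\le1$. Then $\psi\sqrt\delta\le1$, and Lemma A.2 implies

$$
|\mathbb Eu(tS)-u(0)|\le2\sqrt d\sup_{s\in[0,1]}\|\nabla^2u(sS)\|_2. \tag{9}
$$

The localization used for Theorem 1 is no longer available, because $|S|\approx\sqrt d$ may be far larger than $1/\varepsilon$. Instead we index the family by the midpoint of its natural and mean parameters. This is the parametrization of a monotone graph due to Minty (1962). In this coordinate, the derivative bounds hold globally.

**Step 1: the midpoint coordinate.** For $z\in\mathbb R^d$, define

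$$
F(z)=\tfrac12\min_\theta\big\{\Lambda(\theta)+\tfrac12|2z-\theta|^2\big\}-\tfrac12|z|^2.
$$

The unique minimizer $\theta(z)$ solves $\theta+\nabla\Lambda(\theta)=2z$, and is smooth in $z$. Write $r=\nabla F$, $H=\nabla^2F$ and $M=(\mathrm{Id}+I(\theta(z)))^{-1}$. Differentiation gives

$$
\theta(z)=z-r,\qquad
\nabla\Lambda(\theta(z))=z+r,\qquad
\nabla\theta(z)=2M,\qquad
H=\mathrm{Id}-2M. \tag{10}
$$

Thus $\|H\|\le1$ everywhere, and $F$, $r$ and $H$ vanish at zero.

Let $e_k$ be the standard basis. Define symmetric matrices $B_k$ by $a^\top B_kb=\Lambda_3[Ma,Mb,M^{1/2}e_k]$. Differentiating twice more gives

$$
\nabla^3F[a,b,c]=4\Lambda_3[Ma,Mb,Mc],
$$

$$
\nabla^4F[U,V]=8\Lambda_4[MUM,MVM]
-8\sum_k\big\{\langle B_k,U\rangle\langle B_k,V\rangle+2\operatorname{tr}(UB_kVB_k)\big\}.
$$

Both $I(\theta(z))^{1/2}M$ and $I(\theta(z))^{1/2}M^{1/2}$ are contractions. Part 3 of Lemma A.1, applied to the third slot and then to the first, therefore gives

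$$
\sum_k\langle B_k,U\rangle^2\le4\psi^2\varepsilon^2\|U\|_F^2,
\qquad
\sum_kB_k^2\preceq4\psi^2\varepsilon^2\,\mathrm{Id}.
$$

We also have $|\operatorname{tr}(UB_kVB_k)|\le\|UB_k\|_F\|VB_k\|_F$ and $\varepsilon^2\le\delta$. With Lemma A.1, these yield, for every $z$,

$$
|\nabla^3F[a,U]|\le C\psi\varepsilon|a|\|U\|_F,
\qquad
|\nabla^4F[U,V]|\le C\psi^2\delta\|U\|_F\|V\|_F. \tag{11}
$$

In particular, $\|\nabla^3F\|_F\le C\psi\varepsilon\sqrt d$.

**Step 2: bounds on $r$ and $F$.** Apply (9) to $u=\langle H,U\rangle$, and maximize over $\|U\|_F=1$. This gives $\|\mathbb EH(tS)\|_F\le C\psi^2\delta\sqrt d$. Together with the Poincaré inequality for each entry of $H$, we obtain

$$
|\mathbb E\Delta F(tS)|\le C\psi^2\delta d,
\qquad
\|H(tS)\|_2\le C\psi^2\varepsilon\sqrt d
\qquad(0\le t\le1). \tag{12}
$$

Applying (9) to $u=a^\top r$ gives $|\mathbb Er(S)|\le C\psi\varepsilon\sqrt d$. The Poincaré inequality and (12) then give $\|r(S)\|_2\le C\psi^3\varepsilon\sqrt d$.

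Lemma A.2 and (12) give $|\mathbb EF(S)|\le C\psi^3\delta d$. The standard deviation of $F(S)$ is at most $\psi\|r(S)\|_2$. Since $\psi^8\varepsilon^2\le\gamma\psi^2/\sqrt d\le C\gamma$, we conclude that

$$
\|F(S)\|_2\le C\sqrt{\gamma d},\qquad
\mathbb E|r(S)|^2\le C\gamma\sqrt d,\qquad
\varepsilon\|r(S)\|_2\le C\gamma. \tag{13}
$$

**Step 3: the operator norm of $H$.** The Frobenius norm of $H(S)$ may diverge. We use $G=\operatorname{tr}H^4$ instead, a type of potential familiar from stochastic localization (Eldan, 2013).

Fix $z$ and a symmetric $U$. Let $(\lambda_i,w_i)$ be the eigenpairs of $H$, and $(\nu_k,u_k)$ those of $U$. Put $F_{ijk}=\nabla^3F[w_i,w_j,u_k]$. Then

$$
\langle\nabla^2G,U\rangle
=4\nabla^4F[H^3,U]+4\sum_{i,j,k}\nu_k(\lambda_i^2+\lambda_i\lambda_j+\lambda_j^2)F_{ijk}^2.
$$

As $\|H\|\le1$, (11) bounds the first term by $C\psi^2\delta\sqrt G\,\|U\|_F$.

The second term is at most $12\sum_{i,k}\lambda_i^2|\nu_k|p_{ik}$ in absolute value, where $p_{ik}=\sum_jF_{ijk}^2$. By (11), every row sum and every column sum of the nonnegative matrix $(p_{ik})$ is at most $C\psi^2\varepsilon^2$. Its operator norm obeys the same bound. So the second term is at most $C\psi^2\varepsilon^2\sqrt G\,\|U\|_F$, and

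$$
\|\nabla^2G\|_F\le C\psi^2\delta\sqrt G.
$$

Let $G_*=\sup_{t\in[0,1]}\mathbb EG(tS)$, which is at most $d$. By (9), $G_*\le C\psi^2\delta\sqrt d\sqrt{G_*}$. Hence $G_*\le C\gamma^2$, and $\|H(S)\|\to0$ in probability.

**Step 4: return to the MLE.** Evaluate $r$, $H$ and $F$ at $z=S$. By (10),

$$
\nabla\Psi(S+r)=S-r,\qquad
\nabla^2\Psi(S+r)=(\mathrm{Id}-H)(\mathrm{Id}+H)^{-1}.
$$

The last matrix tends to $\mathrm{Id}$ in operator norm, and $\varepsilon|r|\to0$ by (13), both in probability. By (T5), $\nabla^2\Psi$ tends to $\mathrm{Id}$ uniformly on the segment from $S+r$ to $S$. This proves part 2. It also gives $|\widehat\theta-S|\le3|r|$ with probability tending to one. Part 3 follows from (13).

Let $\Psi_0(x)=\Psi(x)-|x|^2/2$. The definition of $F$ and (10) give

$$
\Psi_0(S+r)=-2F-|r|^2,\qquad\nabla\Psi_0(S+r)=-2r.
$$

Taylor's theorem on the same segment shows that $|\Psi_0(S)|\le2|F|+4|r|^2$ with probability tending to one. By (13),

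$$
\mathrm{LR}=|S|^2+o_P(\sqrt d). \tag{14}
$$

**Step 5: the law of $|S|^2$.** Replace $X_1,\dots,X_N$, one at a time, by Gaussian vectors with the same covariances. At step $i$, let $x$ be the sum of the other terms. For either version $X$ of the $i$th term,

$$
|x+X|^2=|x|^2+t_i+2x^\top X+\zeta,\qquad\zeta=|X|^2-t_i.
$$

By (4), $\mathbb E\zeta^2\le Cht_i$. Given $x$, the increment $2x^\top X+\zeta$ has mean zero and second moment

$$
4|x|_i^2+O\big(|x|_i\sqrt{ht_i}+ht_i\big).
$$

Let $\varphi$ be bounded with three bounded derivatives. Expand $\varphi(|x+X|^2/\sqrt d)$ to second order about $(|x|^2+t_i)/\sqrt d$. For a step $w$, the remainder is at most $C_\varphi\min(w^2,|w|^3)$. Here this is at most $C_\varphi(|x^\top X|^3/d^{3/2}+\zeta^2/d)$. One replacement therefore changes the expectation by at most

$$
C_\varphi\,\mathbb E\Big[\frac{|x|_i\sqrt{ht_i}+ht_i}{d}+\frac{|x|_i^3}{d^{3/2}}\Big]
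\le C_\varphi\frac{\sqrt h\,t_i}{d}.
$$

We used (T1), $\mathbb E|x|_i^2\le t_i$ and $t_i\le hd$. Summing over $i$,

$$
\big|\mathbb E\varphi(|S|^2/\sqrt d)-\mathbb E\varphi(\chi_d^2/\sqrt d)\big|\le C_\varphi\varepsilon\to0,
$$

uniformly over translates of $\varphi$.

For every $d$, the variable $\chi_d^2/\sqrt d$ gives probability at most $C\sqrt s$ to an interval of length $s\le1$. Approximating half-lines by smooth functions and using (14) proves part 1.

**Step 6: false coverage rate.** In the present coordinates, the $v_j$ are unit vectors. By part 3 and the assumption on their Gram matrix,

$$
\frac1m\sum_j\{v_j^\top(\widehat\theta-S)\}^2=O(d^{-1/2})\,|\widehat\theta-S|^2\to0
$$

in probability. By part 2, all estimated standard errors tend to one uniformly. So for an independent uniform index $J$, we have $Z_{v_J}=v_J^\top S+o_P(1)$. By (8) and (T4) with $D=0$, each $v_j^\top S$ is within $C\varepsilon$ of a standard Gaussian. This proves part 4. ∎

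### A.5 Proof of Corollary 3.1

Before conditioning, Gaussian regression gives $T=T_0+T_1$, where

$$
T_1=\Sigma A^\top(\bar\Sigma+A\Sigma A^\top)^{-1}O
$$

and $T_0$ is Gaussian and independent of $O$. The covariance of $T_0$ is

$$
I_0=(\Sigma^{-1}+A^\top\bar\Sigma^{-1}A)^{-1}\succeq(1-f)\Sigma.
$$

Conditioning on $O\in\mathrm R_0$ preserves independence and the law of $T_0$. It makes $O$ a Gaussian vector restricted to a convex set. By (T3), for every $\theta$,

$$
\operatorname{Var}u(T_1)\le\mathbb E[\nabla u^\top(\Sigma-I_0)\nabla u],
\qquad
\operatorname{Var}u(T)\le\mathbb E[\nabla u^\top\Sigma\nabla u].
$$

Thus $I_1\preceq f\Sigma\preceq\frac f{1-f}I_0$, which is equivalent to $I_1\preceq fI(\theta)$. So (2) holds with $N=1$ and $h=f$. Since $I(\theta)\succeq(1-f)\Sigma$, the same inequalities give $\psi^2\le1/(1-f)$. Apply Theorems 1 and 2. ∎

### A.6 Proofs of sharpness

*Proof of Proposition 2.1.* Center and standardize each coordinate as in Section A.2, and let $\Psi$ be the univariate conjugate. For i.i.d. standardized log-concave variables $S_j$,

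$$
Z_v=\frac{\sum_j\Psi'(S_j)}{\{\sum_j\Psi''(S_j)\}^{1/2}},
\qquad
\mathrm{LR}=\sum_j2\Psi(S_j).
$$

The second derivative of (1) lies in $(1-f,1)$. So $\Psi$ is defined on $\mathbb R$, and $1-f\le\Psi''\le(1-f)^{-1}$.

We have $(\log\Phi)'''>0$ (Sampford, 1953), so $\Psi'$ is strictly concave. Jensen's inequality gives $\mathbb E\Psi'(S_1)<0$. Part 1 follows from the law of large numbers.

Now let $f\to0$. For $k=3,4,5$, the derivative $(\log\Phi)^{(k)}$ is a cumulant of a log-concave variable with variance at most one, and is bounded by (T1). Hence $|\Psi^{(k)}|\le Cf^{k/2}$ everywhere.

The cumulants of $S_1$ satisfy $\kappa_3\sim c_3f^{3/2}$ and $\kappa_4\sim c_4f^2$. Also $\Psi'''(0)=-\kappa_3$ and $\Psi^{(4)}(0)=3\kappa_3^2-\kappa_4$. Taylor expansion gives

$$
\mathbb E\Psi'(S_1)=-\kappa_3/2+O(f^2),
\qquad
\mathbb E[2\Psi(S_1)]=1-\kappa_4/4+O(f^{5/2}).
$$

The variances of these two variables tend to $1$ and $2$, and their fourth moments are bounded. Lyapunov's central limit theorem proves parts 2 and 3. ∎

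*Proof of Proposition 4.1.* The natural parameters are minus the rates. The coordinate means $\bar X_j$ are independent gamma variables with shape and rate $N$. We have

$$
Z_v=\frac{\sum_j\sqrt N(1-1/\bar X_j)}{(\sum_j\bar X_j^{-2})^{1/2}},
\qquad
\mathrm{LR}=\sum_j2N(\bar X_j-1-\log\bar X_j).
$$

Each summand in the numerator of $Z_v$ has mean $-\sqrt N/(N-1)$. By the expansion of the digamma function, each summand of $\mathrm{LR}$ has mean $1+1/(6N)+O(N^{-3})$.

These summands converge in law to $N(0,1)$ and $\chi_1^2$, respectively. Their fourth moments are bounded. For the first, use Cauchy–Schwarz and $\mathbb E\bar X_j^{-8}=O(1)$. For the second, Chernoff's bound gives the tail estimate $2e^{-t/2}$. So their variances tend to $1$ and $2$. Finally, $\bar X_j^{-2}\to1$ in $L^1$. Lyapunov's theorem gives both limits. ∎
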